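# On the Computational Threshold for Synchronizing Linear, Affine and Euclidean Transformations under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measured transformations between coordinate frames are usually made transitively consistent by least squares. This problem is NP-hard for adversarial data, but it is widely expected to be easy when the noise is small and random. We show that this expectation is false for linear, affine and Euclidean transformations, and we determine the noise level at which it fails. Let there be $n$ frames and independent Gaussian noise of standard deviation $\sigma$. Let $\kappa$ bound the condition numbers of the frames or, for Euclidean transformations, the size of the scene. If $\sigma\kappa\sqrt n\to0$, multiplying measurements along a spanning tree is accurate. If $\sigma\kappa\sqrt n\ge n^{\varepsilon}$, then under mild restrictions on $\sigma$ and $\kappa$ there are bounded-degree instances on which the least squares error vanishes, while no polynomial-time estimator is accurate unless NP = RP. For pose graphs with steps of bounded length, the threshold is $\sigma=n^{-3/2}$. For linear and affine transformations, hardness persists down to $\sigma=2^{-n^{1-\varepsilon}}$, and the least squares value is NP-hard to approximate within a factor $2^{n^{1-\varepsilon}}$. A spanning tree achieves the factor $2^{O(n)}$.

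**Keywords:** transformation synchronization, transitive consistency, pose graph optimization, statistical-computational gaps.

## 1 Introduction

Transformations that are estimated pair by pair do not compose correctly around the cycles of a network. The cycles also carry information, and a synchronization method uses it to remove the error that builds up along paths. In simulations with random noise this works very well. We study whether an efficient method can be guaranteed to extract that information whenever it is present.

### 1.1 Problem

Let $\Gamma$ be a group of invertible $d\times d$ matrices, and let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $\mathcal V=\{1,\dots,n\}$. There are unknown frames $G_i^*\in\Gamma$ with $G_1^*=I$, and we observe
$$G_{ij}=G_i^{*-1}G_j^*+\sigma\,\Xi_{ij},\qquad (i,j)\in\mathcal E, \tag{1}$$
where all entries of the $\Xi_{ij}$ are independent standard Gaussians. The maximum likelihood estimate solves
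$$\text{(P1)}\qquad \min_{G_i\in\Gamma,\ G_1=I}\ g,\qquad g=\sum_{(i,j)\in\mathcal E}\|G_{ij}-G_i^{-1}G_j\|_F^2 .$$
Suppose that the solution of (P1) determines a given frame accurately. For which $\sigma$ can that frame be estimated in polynomial time?

### 1.2 Background

Thunberg, Bernard and Goncalves [1] single out (P1) as the problem to be solved for linear, affine and Euclidean transformations. They propose spectral and Gauss–Newton methods, and they test them under Gaussian noise, with a spanning tree as a baseline. For orthogonal matrices they also give a computable bound on the optimality gap. They have no such bound for the other groups. Applications of these groups include image registration, structure from motion and robot mapping [2,3].

For orthogonal matrices there is now a large positive theory, covering spectral methods [4], semidefinite relaxations [5,6] and local optimization [7]. For Euclidean transformations, Rosen et al. [8] prove that a semidefinite relaxation is exact below an instance-dependent noise level. Further guarantees appear in [9,10]. For general matrix groups, recent methods such as [11] are supported by experiments. This literature suggests that worst-case hardness is not relevant when the noise is small and random.

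The closest negative results concern localization. Saxe [12] proved that realizing a graph from exact distances is NP-hard. Aspnes, Goldenberg and Yang [13] showed that hardness remains when the solution is unique. Basu et al. [14] and Katz and Wagner [15] proved hardness for distance and angle data with arbitrarily small errors, but those errors are adversarial. For synchronization with random noise, the lower bounds known to us rest on low-degree polynomials and concern multi-frequency models over compact groups [16,17]. We know of no earlier NP-hardness result under model (1).

### 1.3 Methods and results

The answer depends on a parameter $\kappa$ that we call the *leverage*. It is the largest factor by which a change of frame can magnify a small error. For $GL(d,\mathbb R)$ it is the largest condition number of the $G_i^*$. For Euclidean transformations it is comparable to one plus the diameter of the scene.

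The main result, Theorem 14, places the computational threshold at $\sigma\kappa\sqrt n\approx1$.

* If $\sigma\kappa\sqrt n\to0$, the spanning tree method is accurate on every instance. This part is elementary.
* If $\sigma\kappa\sqrt n\ge n^\varepsilon$, with $\sigma\le n^{-\varepsilon}$ and $n^{\varepsilon}\le\kappa\le2^{n^{1-\varepsilon}}$, there are bounded-degree instances on which the error of (P1) tends to zero. Unless NP = RP, no polynomial-time estimator has error at most $1/20$ with probability $0.51$ on all of them. For Euclidean transformations we take $\kappa\le n$, since the leverage is always $O(n)$.
* Under the randomized exponential time hypothesis, $n^\varepsilon$ can be replaced by a power of $\log n$.

Thus the worst-case guarantee of every efficient method ends essentially where that of the spanning tree ends, even on instances that least squares solves accurately. The graph and the frames are worst-case in this statement, while the noise is exactly that of (1).

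We also determine the approximability of (P1) for linear and affine transformations. The best factor achievable in polynomial time is $2^{n^{1-o(1)}}$ unless P = NP (Theorem 10). In particular, no efficiently computable bound on the optimality gap is useful on all inputs.

The proof encodes a Boolean circuit in a graph. A long path of identity transformations constrains its ends only weakly. Placed in a frame of high leverage, it acts as a joint that is loose in some directions and stiff in the others. From such joints we build *toggles*, which are subgraphs with two admissible states. The states differ substantially as frames, but their edge transformations differ by less than $\sigma$ in total. Hence the data (1) can be simulated without knowing the states.

Several ingredients are borrowed. Our difference constraints are a variant of Saxe's problem on the line [12], and the two mirror images of a triangle are a classical source of hardness in localization. Uniqueness comes from the Valiant–Vazirani theorem [18], in the spirit of [13]. Hiding a small shift in larger noise is the smudging argument of cryptography [19]. Related reasoning gives lower bounds for sparse regression [20].

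### 1.4 Outline

Section 2 contains definitions, the spanning tree bound, and the part of the reduction common to all groups. Section 3 treats linear and affine transformations, and Section 4 treats Euclidean ones. Section 5 proves the main theorem.

## 2 Preliminaries

### 2.1 Graphs and transformations

Edges are directed, and connectivity ignores directions. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. Logarithms of numbers are to base 2. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $\Gamma$. A hypothesis of the form "$\le c$" requires a sufficiently small such constant.

The matrix $R(\varphi)$ rotates the first two coordinates by $\varphi$ and fixes the others. Given frames $G_i$, the *transformation along* a path from $i$ to $j$ is $G_i^{-1}G_j$.

**Definition 1** *(linear type, Euclidean type).* A closed subgroup $\Gamma\subset GL(d,\mathbb R)$ is of *linear type* if it contains $SL(2,\mathbb R)\oplus I_{d-2}$. It is of *Euclidean type* if it is $E(p)$ or $SE(p)$ in homogeneous coordinates, with $p=d-1\ge2$.

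The linear type includes $GL(d,\mathbb R)$ and $SL(d,\mathbb R)$ for $d\ge2$, and the affine group of $\mathbb R^p$ for $p\ge2$. We fix a group of either type, denote its Lie algebra by $\mathfrak g$, and put
$$\mathcal K=\{A\in\Gamma:\ \|A\|_2\le3,\ \|A^{-1}\|_2\le3\}.$$

**Definition 2** *(instance, leverage, identifiable).* An *instance* is a connected graph with frames $G_i^*\in\Gamma$ such that $G_1^*=I$, $\|G_2^*\|_2\le3$, and $G_{ij}^*:=G_i^{*-1}G_j^*\in\mathcal K$ on every edge. The frame to be estimated is $G_2^*$. The *leverage* is
$$\max_i\ \sup_{0\ne X\in\mathfrak g}\ \|G_i^*XG_i^{*-1}\|/\|X\|.$$
The instance is *identifiable* at noise level $\sigma$ if, with probability at least $0.99$, (P1) has a minimizer and every minimizer satisfies $\|G_2-G_2^*\|\le10^{-3}$.

The leverage is always $2^{O(n)}$, and it is $O(n)$ for the Euclidean type.

### 2.2 Noise

**Lemma 3.** There is $c_0>0$ with the following property. If $A\in\mathcal K$ and $\|F\|\le c_0$, then $Y=A+F$ has a unique nearest point $\bar Y$ in $\Gamma$. It has the form $\bar Y=\exp(\zeta)A$ with $\zeta\in\mathfrak g$ and $\zeta=\mathcal L_AF+O(\|F\|^2)$, where $\mathcal L_A$ is linear of bounded norm. For all $Z\in\Gamma$,
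$$\tfrac12\|Z-\bar Y\|^2\le\|Z-Y\|^2-\|\bar Y-Y\|^2\le\tfrac32\|Z-\bar Y\|^2. \tag{2}$$

*Proof:* The group is an embedded submanifold and $\mathcal K$ is compact. The nearest-point map is therefore well defined and smooth near $\mathcal K$, which gives the first claims.

The middle term of (2) equals $\|Z-\bar Y\|^2-2\langle Y-\bar Y,Z-\bar Y\rangle$. The vector $Y-\bar Y$ is normal to $\Gamma$ at $\bar Y$ and has norm at most $c_0$. The normal component of $Z-\bar Y$ is $O(\|Z-\bar Y\|^2)$, by Taylor's theorem when $Z$ is near $\bar Y$ and trivially otherwise. Now take $c_0$ small. ∎

We call $\bar Y$ the *projection* of $Y$. Note that $\|\bar Y-A\|\le2\|F\|$.

**Lemma 4.** Let $F_1,\dots,F_h$ be independent random matrices with $\|\mathbb EF_k\|\le b$ and $\mathbb E\|F_k\|^2\le b$, where $hb\le1$. Then $P_k=(I+F_1)\cdots(I+F_k)$ satisfies
$$\mathbb E\max_{k\le h}\|P_k-I\|^2\le Chb.$$

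*Proof:* We have $\mathbb E\|P_k\|^2\le(1+3b)\,\mathbb E\|P_{k-1}\|^2$, so these moments are bounded. Write
$$P_k-I=\sum_{j\le k}P_{j-1}(F_j-\mathbb EF_j)+\sum_{j\le k}P_{j-1}\mathbb EF_j .$$
The first sum is a martingale with second moment $O(hb)$, and Doob's inequality applies to it. By Cauchy–Schwarz, the maximum of the second sum has second moment $O(h^2b^2)$. ∎

### 2.3 The spanning tree method

This is the reference-based method of [1], known in robotics as dead reckoning.

**Algorithm 1**

1. Choose a spanning tree and project its measurements onto $\Gamma$.
2. Let $\hat G_i$ be the product of the projections along the tree path from $1$ to $i$, with inverses on edges traversed backwards.

For the groups named after Definition 1, the algorithm runs in polynomial time.

**Proposition 5.** On every instance of leverage at most $\kappa$, and for $0<s\le1$,
$$\Pr\big(\|\hat G_2-G_2^*\|>s\big)\le C\sigma^2\kappa^2n/s^2 .$$

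*Proof:* We may assume $\sigma^2\kappa^2n\le c$. Condition on $\sigma\kappa\|\Xi_{ij}\|\le c_0$ for all edges of the path. This event fails with probability $O(\sigma^2\kappa^2n)$, and the conditioned noise matrices remain independent and symmetric in law.

By Lemma 3, the projected measurement on $(i,j)$ is $G_i^{*-1}\exp(X_{ij})G_j^*$, where $X_{ij}=G_i^*\zeta_{ij}G_i^{*-1}$. Here $\|X_{ij}\|\le C\kappa\sigma\|\Xi_{ij}\|\le C$ and $\|\mathbb EX_{ij}\|\le C\kappa\sigma^2$. The product telescopes to
$$\hat G_2=\Big(\prod\exp(\pm X_{ij})\Big)G_2^* .$$
Apply Lemma 4 with $b=C\kappa^2\sigma^2$, and then Markov's inequality. ∎

### 2.4 Circuits, templates and toggles

A circuit consists of inputs and NAND gates, and its size is their total number.

**Lemma 6.** From a circuit of size at most $N$ one can compute a system of $O(N)$ constraints
$$\theta_y-\theta_x\in\{a,b\},\qquad a,b\in\mathbb Z,\quad |a|,|b|\le5,\quad 1\le b-a\le5,$$
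on integer variables, one of which is a root $\theta_0=0$. The circuit inputs are among the variables, and restriction to them is a bijection from solutions to satisfying assignments. Every variable is linked to the root by a chain of at most two constraints.

*Proof:* We write $x$ for $\theta_x$. Give each input and gate a variable $x\in\{0,1\}$. For an integer $k\notin\{0,1\}$, the constraints $x'\in\{0,k\}$ and $x'-x\in\{0,k-1\}$ hold exactly when $x'=kx$.

For a gate with inputs $x,y$ and output $w$, create the variables $2y$ and $q=-4w$ in this way. Add variables $z,s$ with
$$z-x\in\{0,2\},\quad z-2y\in\{0,1\},\quad s-q\in\{3,4\},\quad z-s\in\{0,2\}.$$
The first two constraints say that $z=x+2y$. The last two have a solution $s$, necessarily unique, exactly when $3\le z+4w\le6$. This says that $w=\mathrm{NAND}(x,y)$. Finally, require the output of the circuit to lie in $\{1,2\}$. ∎

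A *template* is a graph with a matrix $A_{ij}\in\mathcal K$ on each edge. A *slack segment* is a directed path of $\ell$ edges with $A_{ij}=I$, where $\ell$ is a parameter.

A *toggle of angle $\varphi$* is a template formed by internally disjoint directed paths from a node $u$ to a node $v$. It comes with two *states*. These are assignments of frames with $G_u=I$ and $G_v=R(\pm\varphi)$, such that $G_i^{-1}G_j=A_{ij}$ on all edges outside slack segments. Toggles are constructed in Sections 3 and 4.

Given toggles and a number $0<\delta\le1/20$, the *circuit template* is assembled as follows.

1. For each constraint $\theta_y-\theta_x\in\{a,b\}$, take a toggle of angle $(b-a)\delta$. Append an edge from $v$ to a new node $v'$, with matrix $R((a+b)\delta)$.
2. Assign $u$ to the variable $x$ and $v'$ to the variable $y$.
3. Join the nodes assigned to each variable by a path of identity edges, and choose one of them as its *representative*.

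The $O(N)$ edges outside the toggles are called *connecting edges*. A solution $\theta$ defines *planted frames*: the nodes assigned to $x$ receive $R(2\delta\theta_x)$, and each toggle is put in the matching state, multiplied from the left by the frame at $u$. Planted frames agree with the template outside the slack segments.

**Lemma 7.** Let $\eta\le c\delta$, and let $H_x$ be invertible matrices with $H_0=I$. Suppose that, for every constraint, $H_x^{-1}H_y$ is within $\eta$ of $R(2a\delta)$ or $R(2b\delta)$. Then there is a solution $\theta$ with $\|H_x-R(2\delta\theta_x)\|\le C\eta$ for all $x$.

*Proof:* Following at most two constraints from the root gives integers $|\theta_x|\le10$ that satisfy the stated estimate. For each constraint there is then $k\in\{a,b\}$ such that $R(2\delta(\theta_y-\theta_x-k))$ is within $C\eta$ of $I$. The angle is at most $50\delta<\pi$ in absolute value, and it is a multiple of $2\delta$. It must therefore be zero. ∎

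The next lemma describes a slack segment that carries perturbed data. The *cost* of frames $G_0,\dots,G_h$ for data $Y_1,\dots,Y_h$ on a path is $\sum_k\|Y_k-G_{k-1}^{-1}G_k\|^2$.

**Lemma 8.** Let $Y_1,\dots,Y_\ell\in\Gamma$, and suppose that all products $P_k=Y_1\cdots Y_k$ are within $\mu\le c$ of $I$.

1. For frames of cost at most $B$, where $B\ell\le c$, the transformation along the path is $I+O(\mu+\sqrt{B\ell})$.
2. Every $Z\in\Gamma$ within $\mu$ of $I$ is the transformation along the path for some frames of cost $O(\mu^2/\ell)$.

*Proof:* (1) Write $G_{k-1}^{-1}G_k=Y_k+F_k$, so that $\sum\|F_k\|\le\sqrt{B\ell}$. The product of these matrices equals $\big(\prod_k(I+P_{k-1}F_kP_k^{-1})\big)P_\ell$, which gives the bound.

(2) Write $ZP_\ell^{-1}=\exp X$ with $X\in\mathfrak g$ and $\|X\|\le C\mu$. Take $G_k=\exp(kX/\ell)P_k$. Each residual has norm $\|P_{k-1}^{-1}(\exp(X/\ell)-I)P_k\|=O(\mu/\ell)$. ∎

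## 3 Linear invertible transformations

In this section $\Gamma$ is of linear type. We extend $2\times2$ matrices by an identity block. We take $\delta=2\arctan(1/40)$, so that $R(\delta)$ is rational.

### 3.1 A toggle

Let $L$ be a positive integer, and put
$$\lambda=2^L,\qquad \Lambda=\operatorname{diag}(2,\tfrac12),\qquad U(t)=I+t\,e_1e_2^T .$$
A *slider* is a path consisting of $L$ edges with matrix $\Lambda$, then a slack segment, then $L$ edges with matrix $\Lambda^{-1}$. If each slack edge carries $U(t/(\ell\lambda^2))$, the transformation along the slider is
$$\Lambda^LU(t/\lambda^2)\Lambda^{-L}=U(t).$$
We then say that the slider is at position $t$.

For $\delta\le\varphi\le5\delta$, let $\Delta=\operatorname{diag}(\cos\varphi,1/\cos\varphi)$. The toggle has one path for each $\chi\in\{0,\arctan\frac34,\frac\pi2\}$, with the successive pieces
$$\text{edge }R(\chi+\tfrac\pi2),\quad\text{slider},\quad\text{edge }R(-\tfrac\pi2)\Delta,\quad\text{slider},\quad\text{edge }R(-\chi).$$
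With the sliders at positions $t$ and $t'$, the transformation along this path is
$$Z_\chi(t,t')=R(\chi)\begin{bmatrix}1&0\\-t&1\end{bmatrix}\Delta\begin{bmatrix}1&t'\\0&1\end{bmatrix}R(-\chi).$$
Multiplying out shows that $t=t'=\mp\tan\varphi$ gives $R(\pm\varphi)$ for every $\chi$. These are the two states.

In either state, every frame is $Q\Lambda^k$ with $0\le k\le L$ and a bounded $Q\in SL(2,\mathbb R)$. Hence planted frames on the circuit template satisfy
$$\sum_{(i,j)}\|G_i^{-1}G_j-A_{ij}\|^2\le\frac{CN}{\ell\lambda^4},\qquad\text{leverage}\le C\lambda^2. \tag{3}$$

The next lemma shows that there are no other states, even if deviations in all directions of $GL(d,\mathbb R)$ are allowed.

**Lemma 9.** Let $T\ge1$ and $T^4\le c\lambda$. Consider frames on a toggle such that the transformation along each slack segment is within $T/\lambda^2$ of $I$, and the transformation along every other edge is within $T/\lambda^2$ of its template. Then, for one choice of sign,
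$$G_u^{-1}G_v=R(\pm\varphi)+O(T^4/\lambda).$$

*Proof:* Consider a slider, and treat its slack segment as a single factor. Write each of the $2L+1$ factors as $I+F$ times its template, with $\|F\|\le CT/\lambda^2$. Move the templates to the right, where they cancel. What remains is a product of matrices $I+\Lambda^kF\Lambda^{-k}$, in which each $k\in\{0,\dots,L\}$ occurs at most three times.

Conjugation by $\Lambda^k$ multiplies the $(1,2)$ entry by $4^k$, and every other entry by at most $2^k$. The factors therefore have the form $U(t_j)+F_j'$, and summing geometric series gives
$$\sum_j|t_j|\le CT,\qquad\sum_j\|F_j'\|\le CT/\lambda .$$
Every product of consecutive $U(t_j)$ has norm at most $CT$. When the product is expanded, the terms containing $r$ of the $F_j'$ have total norm at most $(CT)^{r+1}(CT/\lambda)^r$. Summing over $r\ge1$ shows that the transformation along the slider is $U(t)+O(T^3/\lambda)$, with $|t|\le CT$.

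It follows that, for each of the three paths,
$$G_u^{-1}G_v=Z_\chi+O(T^4/\lambda),\qquad Z_\chi=Z_\chi(t_\chi,t_\chi').$$
Put $x_\chi=R(\chi)e_1$. Then $x_\chi^TZ_\chi x_\chi=\cos\varphi$, whatever the positions of the sliders. Hence $x_\chi^TZ_0x_\chi=\cos\varphi+O(T^4/\lambda)$ for three pairwise non-parallel directions.

Write the $2\times2$ block of $Z_0$ as $S+sR(\pi/2)$ with $S$ symmetric. A quadratic form on the plane is determined by its values in three such directions, so $S=(\cos\varphi)I+O(T^4/\lambda)$. Moreover $1=\det Z_0=\det S+s^2$. Thus $s^2=\sin^2\varphi+O(T^4/\lambda)$. Since $\sin\varphi\ge\sin\delta$, we obtain $s=\pm\sin\varphi+O(T^4/\lambda)$. ∎

### 3.2 Problem (P1) and the optimality gap

**Theorem 10.** Let $\Gamma$ be of linear type and $0<\varepsilon<1$. It is NP-hard to approximate the infimum in (P1) within a factor $2^{n^{1-\varepsilon}}$. This holds for bounded-degree graphs with measurements from a fixed finite set of rational matrices in $\mathcal K$. For all measurements in $\mathcal K$, Algorithm 1 achieves a factor $2^{O(n)}$.

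*Proof:* Take a circuit of size $N$, and put $\ell=1$, $L=N^{\lceil2/\varepsilon\rceil}$ and $T=\lambda^{1/5}$. Use the circuit template itself as the measurements. It has $n=O(NL)$ nodes.

If the circuit is satisfiable, (3) gives $\inf g\le CN/\lambda^4$. Conversely, suppose that some frames have $g\le T^2/\lambda^4$. Every edge is then within $T/\lambda^2$ of its template. By Lemma 9, the frames of the representatives, taken relative to that of the root, satisfy the hypothesis of Lemma 7 with $\eta=O(\lambda^{-1/5}+NT/\lambda^2)$. So the circuit is satisfiable when $N$ is large.

The two cases are separated by a factor $c\,2^{2L/5}/N$. This exceeds $2^{n^{1-\varepsilon}}$, since $n^{1-\varepsilon}=o(L)$.

For the upper bound, take any frames, and let $\gamma$ be their value of $g$. If $\gamma\le c$, compare them with the measurements along each tree path. This shows that the product of measurements along the tree path from $i$ to $j$ is within $C^n\sqrt\gamma$ of $G_{ij}$, for every edge $(i,j)$. So the output of Algorithm 1 has value at most $2^{O(n)}\gamma$. If $\gamma>c$ the same bound holds, because that value is always $2^{O(n)}$. ∎

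## 4 Euclidean transformations

In this section $\Gamma$ is of Euclidean type, and we write its elements as pairs $(R,t)$.

### 4.1 Straight segments

Let $D\ge2$ be an integer. A *straight segment with displacement $Dw$*, where $|w|\le2$, is a directed path of $D$ edges with template $(I,w)$. Such a segment can bend, but bending changes the distance between its ends only to second order.

**Lemma 11.** Let a straight segment carry data $(O_k,w+\xi_k)\in\Gamma$, and put $P_k=O_1\cdots O_k$. Suppose that, for some $\mu\le c$ and all $k$,
$$\|P_k-I\|\le\mu,\qquad\Big|\sum_{j\le k}P_{j-1}\xi_j\Big|\le\mu .$$

1. Consider frames of cost at most $B$, where $\mu\le m:=\sqrt{BD}\le1$. The transformation $(R,t)$ along the segment satisfies
$$R=I+O(m),\quad t=Dw+O\big((D|w|+1)m\big),\quad|t|=D|w|+O(Dm^2+m). \tag{4}$$
2. There are frames of cost $O(\mu^2/D+D\mu^4)$ for which the transformation along the segment is exactly $(I,Dw)$.

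*Proof:* Let the frames be $(R_k,t_k)$, starting at $(I,0)$, and write $R_k=Q_kP_k$. The residuals of edge $k$ have norms $\|Q_k-Q_{k-1}\|$ and $|r_k|$, where $r_k=t_k-t_{k-1}-R_{k-1}(w+\xi_k)$. We have
$$t_D=\sum_kR_{k-1}w+\sum_kQ_{k-1}P_{k-1}\xi_k+\sum_kr_k. \tag{5}$$
By summation by parts, the middle sum has norm at most $\mu\,(1+\sum_k\|Q_k-Q_{k-1}\|)$.

(1) Cauchy–Schwarz gives $\sum\|Q_k-Q_{k-1}\|\le m$ and $\sum|r_k|\le m$. Thus $\|R_k-I\|\le2m$ and $t_D=\sum R_{k-1}w+O(m)$. This proves the first two estimates. For the third, use $|R_kw|=|w|$ together with
$$w^TR_kw=|w|^2-\tfrac12|R_kw-w|^2\ge(1-2m^2)|w|^2 .$$

(2) Write $P_k=\exp X_k$, with $X_k$ skew-symmetric of norm $O(\mu)$. Put $Q_k=\exp\Omega_k$, where
$$\Omega_k=-\frac kDX_D+\frac{6k(D-k)}{D^2-1}\,\Omega .$$
The coefficients of $\Omega$ have mean one over $0\le k<D$. We can therefore choose a skew-symmetric $\Omega$ of norm $O(\mu)$ such that $\sum_{k<D}(\Omega_k+X_k)=0$.

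Then $R_0=R_D=I$ and $\sum_{k<D}R_k=DI+O(D\mu^2)$. The rotational cost is $O(\mu^2/D)$. By (5), the condition $t_D=Dw$ prescribes a value of $\sum r_k$ of norm $O(D\mu^2+\mu)$. Taking all $r_k$ equal gives the claimed cost. ∎

### 4.2 A toggle

For $\delta\le\varphi\le5\delta$, let $s=\sqrt{5-4\cos\varphi}$. Denote by $[z]$ a straight segment with displacement $z$. The toggle consists of the following paths:

* a single slack segment;
* for each $k=3,\dots,p$, the path $[De_k]$, slack, $[-De_k]$;
* the path $[2De_1]$, slack, $[-sDe_1]$, slack, $[-De_1]$.

The last path runs around a triangle with sides $2D$, $sD$ and $D$, whose angle at the origin is $\varphi$.

To define the states, choose $\psi_\pm=O(\delta)$ with $sR(\psi_\pm)e_1=2e_1-R(\pm\varphi)e_1$. The two slack segments of the triangle carry $R(\psi_\pm)$ and $R(\pm\varphi-\psi_\pm)$. Every other slack segment carries $R(\pm\varphi)$. Each rotation is divided equally among the $\ell$ edges of its segment. The transformation along every path is then $(R(\pm\varphi),0)$. Planted frames on the circuit template satisfy
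$$\sum_{(i,j)}\|G_i^{-1}G_j-A_{ij}\|^2\le\frac{CN\delta^2}{\ell},\qquad\text{leverage}\le CD. \tag{6}$$

**Lemma 12.** Let $m\le M\le c$. Consider frames on a toggle such that the transformation along each slack segment is $I+O(M)$, and (4) holds on each straight segment. Then $G_u^{-1}G_v=(R,t)$ satisfies $t=O(M)$ and, for one choice of sign,
$$R=R(\pm\varphi)+O(\eta),\qquad\eta=m+\frac{m^2+M/D}{\delta}.$$

*Proof:* Take $G_u=I$. The first path gives $t=O(M)$ and $R=I+O(M)$. The two ends of any slack segment are at distance $O(M)$. If the last straight segment of a path carries $(R',t')$, it starts at the point $t-RR'^Tt'$.

On the path indexed by $k\ge3$, the ends of the slack segment are therefore at $De_k+O(Dm)$ and $t+DRe_k+O(Dm)$. Hence $Re_k=e_k+O(m+M/D)$. Since $R$ is orthogonal and close to $I$, there is a small angle $\chi$ with $R=R(\chi)+O(m+M/D)$.

On the triangle, let $x$ be the end point of the first straight segment and $y$ the starting point of the last. By (4),
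$$(|x|,\ |y|,\ |x-y|)=(2D,\ D,\ sD)+O(Dm^2+M).$$
Let $\alpha\in[0,\pi]$ be the angle between $x$ and $y$. The law of cosines gives $|\cos\alpha-\cos\varphi|\le C(m^2+M/D)$. Also
$$|\cos\alpha-\cos\varphi|=2\sin\tfrac{\alpha+\varphi}2\,\big|\sin\tfrac{\alpha-\varphi}2\big|\ge c\,\delta\,|\alpha-\varphi| ,$$
so $\alpha=\varphi+O(\eta)$. Finally, the directions of $x$ and $y$ are $e_1$ and $Re_1$, up to $O(m+M/D)$. Thus $|\chi|=\varphi+O(\eta)$. ∎

## 5 The threshold

For $\kappa\ge2$ put
$$W=\min\{\sigma\kappa\sqrt n,\ \ \kappa,\ \ 1/\sigma,\ \ n/\log\kappa\}.$$
The first term measures the distance above the threshold. The other three exclude the ends of the parameter range. For the Euclidean type we assume $\kappa\le n$ in the hardness statements.

### 5.1 The reduction

**Proposition 13.** Let $N$ be sufficiently large, with $N\ge\log n$ and $W\ge N^{200}$. From a circuit of size at most $N$ with a marked input, one can construct in time polynomial in $n$ a template with $n$ nodes and degree at most $d+4$. If the circuit has exactly one satisfying assignment, there is an instance on this graph, of leverage at most $\kappa$, with the following properties.

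1. If the marked input is $0$ in that assignment, then $G_2^*=I$. Otherwise $\|G_2^*-I\|>1/8$.
2. The law of the measurements (1) is within $C/\sqrt N$ in total variation of the law of $(A_{ij}+\sigma\Xi_{ij})_{(i,j)\in\mathcal E}$.
3. With probability at least $1-C/\sqrt N$, (P1) has a minimizer, and all frames with $G_1=I$ and $g\le\min g+N^3\sigma^2$ satisfy $\|G_2-G_2^*\|\le1/N$.

*Proof:*

**Parameters.** Put
$$\ell=\big\lfloor\min\{nN^{-2},\ \sigma^{-2}N^{-200}\}\big\rfloor,\qquad\omega=\sigma\sqrt\ell .$$
Checking the two terms of the minimum gives $\omega\le N^{-100}$ and $\omega\kappa\ge N^{100}/2$. If $\kappa\le n$, it also gives $\omega\ell\ge N^{100}/4$.

For the linear type, let $L$ be the least integer with $\lambda^2=4^L\ge N/\omega$. Then
$$N^{101}\le\lambda^2\le4N/\omega\le8\kappa N^{-99},\qquad L\le\log\kappa\le nN^{-200}. \tag{7}$$
For the Euclidean type, put $\delta=\omega/N$, $D=\lceil N^{10}/\omega\rceil$ and $L=1$. Then
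$$D\delta\ge N^9,\quad D\le4\kappa N^{-90},\quad D\le8\ell N^{-90},\quad\sigma^2D^3=(\omega D)^2D/\ell\le32N^{-70}. \tag{8}$$

**The instance.** Build the circuit template. For the linear type, nodes 1 and 2 are the representatives of the root and of the marked input. For the Euclidean type, attach to each of these two representatives a straight segment with displacement $e_1/(2\delta)$, and let nodes 1 and 2 be the far ends.

So far there are $O(N(\ell+L))=O(n/N)$ nodes. Divide the remaining nodes into two balanced binary trees of identity edges, whose sizes differ by at most one. Attach the trees to nodes 1 and 2 by one identity edge each.

Let the $G_i^*$ be the planted frames of the unique solution. Extend them along the added edges according to the template, and normalize so that $G_1^*=I$. The bounds (3) and (6) remain valid, because $1/\delta\le D$ for the Euclidean type. By (7) and (8), the leverage is at most $\kappa$.

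If the marked input is $0$, then $G_2^*=I$. If it is $1$, then for the linear type $\|G_2^*-I\|=2\sqrt2\sin\delta>1/8$. For the Euclidean type, $G_2^*$ has a translation of length $(\sin\delta)/\delta$. This proves property 1.

In both types, (3) and (6) give $\sum\|G_{ij}^*-A_{ij}\|^2\le C\sigma^2/N$. The Kullback–Leibler divergence between the two Gaussian laws is therefore at most $C/N$. Pinsker's inequality proves property 2.

It now suffices to prove property 3 for the measurements $G_{ij}=A_{ij}+\sigma\Xi_{ij}$.

**Typical noise.** There are $O(2^N)$ edges, so with probability $1-O(1/N)$ all of them satisfy $\|\Xi_{ij}\|\le N$. Condition on this event. The noise matrices remain independent and symmetric in law. The projections $\bar G_{ij}$ exist and are within $2N\sigma$ of $A_{ij}$.

Apply Lemmas 3 and 4 to a slack segment, with $b=C\sigma^2$. Except with probability $C/N^2$, its projected measurements satisfy the hypothesis of Lemma 8 with $\mu=N\omega$.

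On a straight segment, subtracting $w$ from the translations gives data with the same law as slack edges. Their partial products are $(P_k,\sum_{j\le k}P_{j-1}\xi_j)$. So the hypothesis of Lemma 11 holds with $\mu=N\sigma\sqrt D$, except with probability $C/N^2$.

There are $O(N)$ segments. With probability $1-O(1/N)$ all these hypotheses hold, and we assume so from now on.

**The optimal value.** Let $\bar g$ be the objective formed with the $\bar G_{ij}$. We exhibit frames with small $\bar g$. Keep the true frames, except inside the segments and on the two trees.

* The true transformation along a slack segment is $I+O(\omega/N)$. By Lemma 8(2), it can be realized at cost $O(N^2\sigma^2)$.
* By Lemma 11(2) and (8), the true transformation along a straight segment can be realized at cost $O(N^2\sigma^2+N^4\sigma^4D^3)=O(N^2\sigma^2)$.
* The trees can be fitted at no cost.
* Each of the remaining $O(NL)$ edges costs at most $4N^2\sigma^2$.

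Thus $\inf\bar g\le CN^3L\sigma^2$. Summing (2) over the edges shows that all frames with $g\le\inf g+N^3\sigma^2$ satisfy
$$\bar g\le3\inf\bar g+2N^3\sigma^2\le B:=N^4L\sigma^2. \tag{9}$$
Put $M=\sqrt{B\ell}=N^2\sqrt L\,\omega$. By (7) and $\omega\le N^{-100}$, this tends to zero as $N$ grows.

Under (9), every $G_i^{-1}G_j$ is within $2\sqrt B$ of $A_{ij}$. The frames with $G_1=I$ that satisfy $\bar g\le B$ therefore form a compact set, and a minimizer of $g$ exists. Fix any frames in this set. By Lemma 8(1), the transformation along every slack segment is $I+O(M)$.

**Decoding, linear type.** By (7), $M\le4N^3\sqrt L/\lambda^2$. Lemma 9 applies with $T=CN^3\sqrt L$. Including the connecting edges, the representatives satisfy the hypothesis of Lemma 7 with
$$\eta=O\big(N^{12}L^2/\lambda+NT/\lambda^2\big)=o(\lambda^{-1/2}),$$
where we used $\lambda\ge N^{50}$ and $L=\log\lambda$. The solution given by Lemma 7 must be the unique one. Hence $\|G_2-G_2^*\|\le\lambda^{-1/2}\le1/N$.

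**Decoding, Euclidean type.** Here $M=N^3\delta$. Lemma 11(1) applies with $m=M\sqrt{D/\ell}\le CN^{-42}\delta$. By (8), $M/(D\delta)\le N^{-6}\delta$. So Lemma 12 holds with $\eta\le CN^{-6}\delta$. The connecting edges add errors of size $O(N\sqrt B)$, which is $O(m)$ because $D\ge N^2$.

Apply Lemma 7 to the rotational parts of the representatives, taken relative to the root. Again it returns the unique solution $\theta$. The marked input $x$ is linked to the root by a single constraint. The transformation between their representatives is therefore
$$\big(R(2\delta\theta_x)+O(\eta),\ O(M)\big).$$
Compose this with the two attached segments, which have length $1/(2\delta)$ and satisfy (4). The result is
$$\|G_2-G_2^*\|\le C(\eta/\delta+m/\delta+M)\le CN^{-6}\le1/N .\qquad ∎$$

### 5.2 The main theorem

Let $\sigma=\sigma(n)$ and $\kappa=\kappa(n)$ be rational and computable in time polynomial in $n$. An estimator receives the graph, $\sigma$, $\kappa$, and polynomially many bits of each measurement.

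We say that an estimator *succeeds* if, for all large $n$, it estimates $G_2^*$ to within $1/20$ with probability at least $0.51$ on every identifiable instance with $n$ nodes, degree at most $d+4$ and leverage at most $\kappa$.

**Theorem 14.** Let $\Gamma$ be of linear or Euclidean type.

1. If $\sigma\kappa\sqrt n\to0$, the error of Algorithm 1 tends to zero in probability, uniformly over all instances of leverage at most $\kappa$.
2. If $W\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, no randomized polynomial-time estimator succeeds unless NP = RP.
3. Suppose that, for some $\gamma>0$, satisfiability of formulas of length $s$ cannot be decided in randomized time $2^{O(s^\gamma)}$. Then there is $K$ such that no randomized polynomial-time estimator succeeds if $W\ge(\log n)^K$ for all large $n$.

*Proof:* Part (1) is Proposition 5.

(2) Suppose that an estimator succeeds. Take a circuit of size at most $N$, with $N$ large, that has exactly one satisfying assignment. Put $n=N^{\lceil200/\varepsilon\rceil}$. Mark an input, construct the template of Proposition 13, and run the estimator on $A_{ij}+\sigma\Xi_{ij}$. This requires no knowledge of the assignment. Since $\sigma\ge2^{-O(n)}$, the required bits can be sampled in polynomial time with negligible total variation error.

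By property 3, the associated instance is identifiable. By property 2, the output is within $1/20$ of $G_2^*$ with probability at least $0.505$. By property 1, testing whether the output is within $1/16$ of $I$ then reveals the marked bit.

Repeat $O(\log N)$ times with fresh noise and take the majority. Doing this for every input finds the satisfying assignment with high probability, and the assignment can be checked.

The Valiant–Vazirani theorem [18] gives a randomized polynomial-time map on formulas with two properties. It preserves unsatisfiability, and it maps a satisfiable formula to a uniquely satisfiable one with inverse polynomial probability. Combining this map with the procedure above puts satisfiability in RP.

(3) Let $K=200k$ for a positive integer $k$, and use $n=2^{\lceil N^{1/k}\rceil}$ instead. Then $N\ge\log n$ and $W\ge N^{200}$, so the same procedure works. It takes time $2^{O(N^{1/k})}$, where $N$ is polynomial in $s$. For large $k$ this contradicts the assumption. ∎

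**Remark 15** *(two special cases).* For Euclidean transformations, take $\sigma=n^{-\gamma}$. If $\gamma>3/2$, dead reckoning is accurate on every instance. If $0<\gamma<3/2$, part (2) applies with $\kappa=n$.

For the linear type, part (2) applies with $\sigma=2^{-\lceil n^{1-\varepsilon}\rceil}$ and $\kappa=1/\sigma$. The least squares error on the hard instances is then at most $\lambda^{-1/2}\le(\sigma\sqrt n)^{1/4}$ with high probability, while efficient estimators cannot guarantee an error of $1/20$.

**Remark 16** *(computing the estimate).* By property 3 of Proposition 13, it is also hard to solve (P1) with high probability on Gaussian data. This remains true if an error of $n^{\varepsilon'}$ in the log-likelihood is allowed, for a small $\varepsilon'>0$.

**Remark 17** *(other error measures).* The difficulty is not confined to one frame. The two trees contain all but $O(n/N)$ nodes. Their depth is $O(N)$, so least squares recovers all their frames to within $O(1/N+N^2\sigma)$. An estimator that was within $1/20$ on $90\%$ of the nodes would reveal the marked bit, by a majority vote on the second tree.

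## Conclusions

For linear, affine and Euclidean transformations, small random noise does not remove the hardness of synchronization. When $\sigma\kappa\sqrt n$ is small, a spanning tree suffices. Slightly above this level, the cycles of a graph can determine the frames accurately in a way that no efficient method can exploit, unless NP = RP. A recovery guarantee beyond the threshold must therefore use more about the graph or the frames than identifiability and a bound on the leverage.

The theorem makes no claim about typical graphs. It also leaves open the case of bounded leverage, which includes orthogonal matrices, and the complexity of solving (P1) exactly below the threshold.
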